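\documentclass{article}

\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[top=4cm, bottom=4cm, left=3cm, right=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\clip}{\mathrm{clip}}

\numberwithin{equation}{section}

\newtheorem{rem}{Remark}[section]
\newtheorem{thm}[rem]{Theorem}
\newtheorem{lem}[rem]{Lemma}
\newtheorem{defi}[rem]{Definition}
\newtheorem{prop}[rem]{Proposition}
\newtheorem{cor}[rem]{Corollary}
\newtheorem{assu}[rem]{Assumption}

\begin{document}

\title{Error Accumulation in Transformers with Decaying Attention Obeys a Gap Law: Analysis Based on Ergodicity of the History Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
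We determine how fast the errors of an autoregressive transformer can accumulate when its attention to a token at distance $j$ is $O(j^{-1-\alpha})$.
Let $\chi(T)$ be the worst-case ratio of the generation error per token, over $T$ tokens, to the square root of the excess log loss per token.
For $\alpha>1/2$, we prove that $\chi$ is bounded, whatever the depth and the size of the weights.
For $\alpha<1/2$, every model satisfies a dichotomy: either $\chi$ is bounded, or $\chi(T)>cT^\alpha$ for all $T$, with an explicit $c>0$.
A test at one length therefore certifies all lengths.
Every growth exponent in $[\alpha,1/2]$ is attained by a transformer with one layer and one head, and no larger exponent is possible.
In the bounded case, an error affects the token $j$ steps later with probability $O(j^{-1-\alpha})$, even after all feedback through the generated text is counted.
The proofs treat the entire history as the state of a Markov chain and derive time-uniform estimates from a contraction at a single scale.
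\end{abstract}

\section{Introduction}

An autoregressive model is trained on histories taken from data, but it is run on histories that it wrote itself.
Small prediction errors may therefore feed back and grow.
This phenomenon is known as exposure bias or compounding error \cite{Ross, Ranzato, Arora}.
Let $P$ and $Q$ be the laws of $T$ tokens under the data source and the model, and let $\varepsilon=\KL(P\|Q)/T$ be the excess log loss per token.
If $W(P,Q)$ is the least expected number of differing tokens in a coupling of $P$ and $Q$, then Pinsker's inequality gives
\begin{align}
\label{EQ_Pinsker}
\frac{1}{T}W(P,Q)\leq \sqrt{T/2}\,\sqrt{\varepsilon}.
\end{align}
The bound of \cite{Braverman} on the gap between generation entropy and log loss at step $t$ has the same order, $\sqrt{t\varepsilon}$.
Experiments point in both directions: entropy drifts upward in \cite{Braverman, Cao}, whereas models recover from distorted prefixes in \cite{He}.
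For which models can the factor $\sqrt T$ be removed, and what can replace it when it cannot be removed?

Several lines of work bear on this question.
In imitation learning, the dependence on the horizon improves if recoverability is assumed \cite{DAgger, Foster}.
For chains of unbounded memory, Theorem 4.2 of \cite{CGT} bounds the error per token by $O(\sqrt\varepsilon)$ under either Dobrushin's condition or summable variations; see also \cite{Marton98, BFG}.
The recent concentration results \cite{Li, Alquier} are likewise based on one-step influence or Wasserstein conditions.
Square-summable variations yield a unique stationary law \cite{JO}, as well as mixing rates and Hoeffding bounds for averages \cite{GT}.
With slower decay, uniqueness can fail \cite{BK, Hulse, BHS}.
For transformers, \cite{Xiang} studies how the prompt is forgotten when the continuation is held fixed, which leaves out the feedback through sampled tokens.

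These results leave the question open for strongly interacting models with long memory.
If the influence of a token at distance $j$ is $Bj^{-1-\alpha}$, then Dobrushin's condition asks for small $B$, and summable variations ask for $\alpha>1$.
For large $B$ and $\alpha\leq1$, neither condition covers even logistic autoregression (compare Section 3.5.2 of \cite{CGT}).
For $\alpha<1/2$, the square-summable theory does not apply either.
The obstacle is that, in a token-by-token coupling, one disagreement can cause many further ones, at arbitrarily distant positions.

Our approach comes from Suzuki's analysis of Adam-type optimizers \cite{Suzuki}, which builds on \cite{HMS, Bao}.
There, the whole trajectory is taken as the state, a change of measure provides a contraction over one fixed period, and this contraction gives a time-uniform comparison of two different dynamics.
The drift of Adam is a quotient formed from two weighted averages of the past, and so is an attention head.
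Adam's weights, however, decay exponentially, while power-law weights admit no exponential contraction.
We replace it with a coupling that is restarted at random times.
This leads to a criterion at one length that is both necessary and sufficient for bounded error.
Together with a matching construction, it determines all possible growth exponents for every $\alpha\neq1/2$.

Section \ref{SEC_Main} states the result, Section \ref{SEC_Strategy} reduces it to three statements, and Section \ref{SEC_Future} lists what remains open.
Complete proofs are in the appendices.

\section{Main Result}
\label{SEC_Main}

Let $\A$ be a finite vocabulary.
A \emph{model} assigns a strictly positive distribution $q(\cdot\mid x)$ on $\A$ to every finite string $x$.
For a prompt $h$, which may be any finite string, $Q^h_T$ denotes the law of the next $T$ tokens.
We write $O_v(g)$ for a quantity bounded by $g$ times a constant that depends only on $v$, and $\zeta$ for the Riemann zeta function.
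Throughout, $\alpha>0$ and $\theta=1+\alpha$.

\begin{assu}
\label{Assum}
There is $B>0$ such that, for all $n$, all $x,y\in\A^n$ and all $a\in\A$,
\begin{align*}
|\log q(a\mid x)-\log q(a\mid y)|\leq B\sum_{i=1}^n(n+1-i)^{-\theta}\one_{\{x_i\neq y_i\}}.
\end{align*}
\end{assu}

The constant $B$ need not be small, and the model need not be stationary.
Our principal example is the following.

\begin{defi}
\label{Def_Transformer}
An $\alpha$-transformer of depth $D$ and size $K$ computes $z_i^0=E_i(x_i)$ and, for each layer $l\leq D$ and head $a$,
\begin{align*}
o_i^{l,a}=\frac{\sum_{j=0}^i w^{l,a}_{ij}\exp\{g^{l,a}_{ij}(z_i^{l-1},z_j^{l-1})\}V^{l,a}(z_j^{l-1})}{\sum_{j=0}^i w^{l,a}_{ij}\exp\{g^{l,a}_{ij}(z_i^{l-1},z_j^{l-1})\}},\qquad
z_i^l=\Phi^l_i\big(z_i^{l-1},(o_i^{l,a})_a\big).
\end{align*}
Its output is $q(\cdot\mid x_1\dots x_n)=\mathrm{softmax}(\Psi_n(z_n^D))$.
Position $0$ is a start token with constant states.
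On the arguments that occur, the maps $E,g,V,\Phi,\Psi$ are bounded by $K$, and the last four are $K$-Lipschitz in each argument.
We use the maximum norm over heads and over logits.
The positional weights are nonnegative and satisfy
\begin{align*}
\sum_{j=0}^i w_{ij}^{l,a}=1,\qquad w^{l,a}_{ij}\leq K(1+i-j)^{-\theta}\quad(1\leq j\leq i).
\end{align*}
\end{defi}

\begin{rem}
Every $\alpha$-transformer satisfies Assumption \ref{Assum} with $B=O_{\alpha,K,D}(1)$, by Lemma \ref{Lem_Transformer}.
The logarithmic attention bias $-\theta\log(1+r(i-j))$ of \cite{KERPLE} gives such weights.
Linear biases \cite{ALiBi} and sliding windows give them for every $\alpha$.
The definition also allows position-dependent masks and unrestricted attention to the start token.
\end{rem}

A \emph{source} is an arbitrary law $P$ on $\A^T$.
We define the \emph{amplification factor} $\chi(T)$ as the least constant such that
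\begin{align}
\label{EQ_Chi}
\frac1T W(P,Q_T^h)\leq\chi(T)\sqrt{\frac1T\KL(P\|Q_T^h)}
\end{align}
for all prompts $h$ and sources $P$.
The left side controls the bias of every Hamming-Lipschitz statistic, such as an $n$-gram frequency or an average reward.
By (\ref{EQ_Pinsker}), $\chi(T)\leq\sqrt{T/2}$.

We also consider a stronger, position-by-position form of stability.
Number the new tokens $1,2,\dots$ and the prompt tokens $\dots,-1,0$.
For $X\sim P$, let $p_s$ be the conditional law of $X_s$ given $X_{<s}$, and put
\begin{align*}
e_s=E\big[\TV(p_s,q(\cdot\mid hX_{<s}))\big],\qquad
\varepsilon_s=E\big[\KL(p_s\|q(\cdot\mid hX_{<s}))\big]\qquad(s\geq1).
\end{align*}
Both errors are measured on histories from the source.
We have $e_s\leq\sqrt{\varepsilon_s/2}$ and $\sum_s\varepsilon_s=\KL(P\|Q^h_T)$.
Given a second prompt $h'$ of the same length, put $e_s=\one_{\{h_s\neq h'_s\}}$ at the prompt positions $s\leq 0$.

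\begin{defi}
\label{Def_Recover}
A model is self-recovering with constant $C$ if, for all $T,P,h,h'$, some coupling of $X\sim P$ and $Y\sim Q_T^{h'}$ satisfies
\begin{align}
\label{EQ_Recover}
\Pr(X_t\neq Y_t)\leq C\sum_{s\leq t}(1+t-s)^{-1-\alpha}e_s,\qquad1\leq t\leq T.
\end{align}
\end{defi}

Thus the total effect of an error, including feedback, has the same decay as its direct effect in Assumption \ref{Assum}.
Taking $h'=h$, summing over $t$ and using the Cauchy--Schwarz inequality, we see that (\ref{EQ_Recover}) implies
\begin{align}
\label{EQ_Recover_Chi}
\sup_T\chi(T)\leq C\zeta(\theta).
\end{align}

\begin{thm}
\label{Thm_Main}
Parts (i) and (ii) hold for every model satisfying Assumption \ref{Assum}.
\begin{enumerate}
\item[(i)] If $\alpha>1/2$, the model is self-recovering with constant $O_{\alpha,B}(1)$.
\item[(ii)] Let $\alpha<1/2$ and $c=\alpha(1-2\alpha)/(4B)$.
If $\chi(L)\leq cL^\alpha$ for a single $L\geq1$, the model is self-recovering with constant $O_{\alpha,B,L}(1)$.
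Hence exactly one of the following holds:
\begin{align*}
\sup_T\chi(T)<\infty,\qquad\text{or}\qquad cT^\alpha<\chi(T)\leq\sqrt{T/2}\ \text{ for all }T\geq1.
\end{align*}
The first alternative is equivalent to self-recovery.
\item[(iii)] For every $\alpha<1/2$ and $\gamma\in[\alpha,1/2]$, there is an $\alpha$-transformer with two vocabulary symbols, one layer and one head such that
\begin{align*}
\lim_{T\to\infty}\frac{\log\chi(T)}{\log T}=\gamma.
\end{align*}
\end{enumerate}
\end{thm}

For $\alpha<1/2$, the growth exponents of unbounded amplification factors therefore fill exactly the interval $[\alpha,1/2]$.
Slow accumulation, logarithmic for instance, never occurs.
Beyond $\alpha=1/2$ there is no accumulation at all.
Compared with the error bound of \cite{CGT}, part (i) lowers the required exponent from $1$ to the sharp value $1/2$, and part (ii) replaces Dobrushin's sufficient condition by an exact criterion.
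Both parts control each position separately.

The theorem also removes the factor $\sqrt t$ from the entropy bound of \cite{Braverman} for these models, when the errors are uniformly small.
Let $H_t$ and $\mathcal L_t$ be the expectations of $-\log q(x_t\mid hx_{<t})$ under $Q^h_T$ and $P$.
They are the generation entropy and the log loss at step $t$.

\begin{cor}
\label{Cor_Entropy}
If an $\alpha$-transformer is self-recovering with constant $C$, then for every prompt, source and $t$,
\begin{align*}
|H_t-\mathcal L_t|\leq O_{\alpha,K,D}\Big(C\max_{1\leq s\leq t}\sqrt{\varepsilon_s}\Big).
\end{align*}
For $\alpha>1/2$, this applies to every $\alpha$-transformer, with $C=O_{\alpha,K,D}(1)$.
\end{cor}

\section{Proof Strategy of Theorem \ref{Thm_Main}}
\label{SEC_Strategy}

For a strictly positive law $\mu$ on strings of a fixed length, let $\sigma(\mu)$ be the least constant in Marton's transportation inequality \cite{Marton96},
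\begin{align*}
W(P,\mu)\leq\sigma(\mu)\sqrt{\KL(P\|\mu)}\quad\text{for all }P.
\end{align*}
Put $\sigma(T)=\sup_h\sigma(Q_T^h)=\sqrt T\chi(T)$.
For a block length $L$, define
\begin{align}
\label{EQ_Rho}
b_d=B\Big(\frac12\sum_{j=1}^L(d+j)^{-2\theta}\Big)^{1/2},\qquad
\rho(L)=\frac{2\sigma(L)}{L}\sum_{d\geq0}b_d.
\end{align}

The number $\rho(L)$ acts as a reproduction number for disagreements.
Suppose that two histories differ at a position $d$ steps before their end.
A change of measure shows that this costs at most $\sigma(L)b_d$ expected disagreements in the next $L$ tokens.
The cost is large when $d$ is small, so fixed blocks do not give a contraction.
We instead couple $L$ tokens, keep a random number of them, and start again.
Each value of $d$ then occurs with probability at most $2/L$, and one disagreement produces at most $\rho(L)$ new ones on average.

\begin{thm}
\label{Thm_Contraction}
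Under Assumption \ref{Assum}, if $\rho(L)\leq1/2$ for some $L$, then the model is self-recovering with constant $O_{\alpha,B,L}(1)$.
\end{thm}

This theorem plays the role of Theorem 3.1 in \cite{Suzuki}: it compares two dynamics that differ both in their initial histories and in their transition rules.
Deducing global behavior from one finite scale also goes back to the finite-size criteria for spin systems \cite{Simon, DS}.
Here the quantity to be checked at that scale is the amplification factor itself.

\begin{prop}
\label{Prop_Rho}
Under Assumption \ref{Assum}, if $\alpha<1/2$, then for every $L$,
\begin{align*}
\rho(L)\leq\frac{2B}{\alpha(1-2\alpha)}\,\frac{\chi(L)}{L^\alpha}.
\end{align*}
If $\alpha>1/2$, then $\rho(L)\leq1/2$ for some $L=O_{\alpha,B}(1)$.
\end{prop}

For sharpness, we build a recursive amplifier.
Many copies of a smaller amplifier receive a weak signal and vote on its sign, and further copies amplify the result of the vote.
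The relative numbers of the two kinds of copies determine the exponent.
Voting on many scales is familiar from \cite{Valiant, BK, Hulse, BHS}.
Our version must also respect the bound on each attention weight and admit a matching upper bound on $\sigma$.

\begin{prop}
\label{Prop_Example}
For $\alpha<1/2$ and $\gamma\in[\alpha,1/2]$, some $\alpha$-transformer on $\{-1,1\}$ with one layer and one head satisfies $\sigma(T)=T^{1/2+\gamma+o(1)}$.
\end{prop}

These three statements are proved in Appendix \ref{SEC_Proofs}.
Theorem \ref{Thm_Contraction} and Proposition \ref{Prop_Rho} give part (i) of Theorem \ref{Thm_Main} and the first assertion of part (ii).
The rest of part (ii) follows from (\ref{EQ_Pinsker}) and (\ref{EQ_Recover_Chi}), since a bounded $\chi(L)$ is eventually below $cL^\alpha$.
Part (iii) is Proposition \ref{Prop_Example}.

\section{Future Works}
\label{SEC_Future}

We have classified the growth exponents of error accumulation under power-law attention for all $\alpha\neq1/2$.
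At $\alpha=1/2$, part (ii) of Theorem \ref{Thm_Main} applies with every smaller exponent, so $\chi(T)$ is either bounded or $T^{1/2-o(1)}$.
We do not know whether the second case occurs there.

The results have three further limitations.
First, the examples in part (iii) use position-dependent masks and embeddings.
Parts (i) and (ii) cover translation-invariant transformers, but which exponents those attain remains open.
Second, $\chi$ is a worst case over prompts and sources, and our constants, although independent of length and vocabulary size, can be very large.
A criterion involving only typical prompts would be more useful in practice.
Third, attention with no summable decay is outside our assumptions.

\appendix

\section{Results on Transportation Constants}

We use the following standard facts on finite spaces.
Relative entropy satisfies the chain rule, Pinsker's inequality $\TV\leq\sqrt{\KL/2}$, and the Bretagnolle--Huber inequality $1-\TV\geq e^{-\KL}/2$.
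By Kantorovich duality, $W(P,\mu)$ is the maximum of $Pf-\mu f$ over functions $f$ that are $1$-Lipschitz for the Hamming distance.
Finally, couplings of consecutive members of a finite sequence of laws can be glued into one joint law.

\begin{lem}
\label{Lem_Split}
Let $\mu(x,y)=\nu(x)\mu_x(y)$ be a strictly positive law on pairs of strings.
Then $\sigma(\nu)\leq\sigma(\mu)$.
If $\sigma(\nu)\leq s_1$, $\sigma(\mu_x)\leq s_2$ and $W(\mu_x,\mu_{x'})\leq I$ for all $x,x'$, then
\begin{align*}
\sigma(\mu)\leq\sqrt{s_1^2+s_2^2}+\sqrt2\,I.
\end{align*}
In particular, $\sigma(T)$ is nondecreasing in $T$, and $\sigma^2$ is subadditive over independent blocks.
\end{lem}

\begin{proof}
Extending a law $P_1$ of $x$ by the kernel $\mu_x$ preserves its relative entropy and does not decrease the transportation distance.
This gives the first claim.

For the second, write $P(x,y)=P_1(x)P_x(y)$.
Then $\KL(P\|\mu)=\kappa_1+\kappa_2$, where $\kappa_1=\KL(P_1\|\nu)$ and $\kappa_2=\sum_xP_1(x)\KL(P_x\|\mu_x)$.
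Let $f$ be $1$-Lipschitz, fix $x_0$, and set
\begin{align*}
\varphi(x)=\sum_y\mu_x(y)f(x,y),\qquad\varphi_0(x)=\sum_y\mu_{x_0}(y)f(x,y).
\end{align*}
Jensen's inequality gives $Pf-P_1\varphi\leq s_2\sqrt{\kappa_2}$.
The function $\varphi_0$ is $1$-Lipschitz and $|\varphi-\varphi_0|\leq I$.
Therefore
\begin{align*}
P_1\varphi-\nu\varphi\leq s_1\sqrt{\kappa_1}+2I\,\TV(P_1,\nu)\leq(s_1+\sqrt2I)\sqrt{\kappa_1}.
\end{align*}
Since $\nu\varphi=\mu f$, adding the two bounds and applying the Cauchy--Schwarz inequality proves the claim.
\end{proof}

\section{Results on Ergodicity of the History Process}

Assumption \ref{Assum} is in force in this section.
Since $\sum_{j\geq1}(d+j)^{-2\theta}\leq2(d+1)^{-1-2\alpha}$, the coefficients in (\ref{EQ_Rho}) satisfy
\begin{align}
\label{EQ_b}
b_d\leq B\min\big\{(d+1)^{-1/2-\alpha},\ \sqrt L\,(d+1)^{-\theta}\big\}.
\end{align}

\subsection{Change of measure between two histories}

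\begin{lem}
\label{Lem_KL}
For $x,y\in\A^n$, we have $\sqrt{\KL(Q_L^x\|Q_L^y)}\leq\sum_{i=1}^nb_{n-i}\one_{\{x_i\neq y_i\}}$.
\end{lem}

\begin{proof}
If two distributions satisfy $|\log(\nu/\mu)|\leq\Delta$, then Hoeffding's lemma gives
\begin{align*}
0=\log E_\mu\big[e^{\log(\nu/\mu)}\big]\leq-\KL(\mu\|\nu)+\Delta^2/2.
\end{align*}
The chain rule and Assumption \ref{Assum} thus yield
\begin{align*}
\KL(Q_L^x\|Q_L^y)\leq\frac{B^2}{2}\sum_{j=1}^L\Big(\sum_{i=1}^n(n+j-i)^{-\theta}\one_{\{x_i\neq y_i\}}\Big)^2.
\end{align*}
Minkowski's inequality finishes the proof.
\end{proof}

\subsection{A slowly varying weight on histories}

For $t\in\Z$ and $R\geq1$, put
\begin{align*}
\omega(i)=(R+|t-i|)^{-\theta},\qquad\hat\omega(n)=\max_{n<i\leq n+L}\omega(i).
\end{align*}

\begin{lem}
\label{Lem_Weight}
There is $R=O_{\alpha,B,L}(1)$ such that, for all $i,t\in\Z$,
\begin{align*}
\sum_{d\geq0}b_d\,\hat\omega(i+d)\leq\frac32\,\omega(i)\sum_{d\geq0}b_d.
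\end{align*}
\end{lem}

\begin{proof}
The triangle inequality gives $\omega(i+d)\leq(1+d/R)^\theta\omega(i)$, and hence $\hat\omega\leq(1+L/R)^\theta\omega$.
Let $r=R+|t-i|$.
If $d\leq r/2$, then $\omega(i+d)\leq2^\theta\omega(i)$.
If $d>r/2$, then $b_d\leq2^\theta B\sqrt L\,\omega(i)$ by (\ref{EQ_b}).
We use the first estimate for $d\leq\sqrt R$ and the last two for $d>\sqrt R$.
This bounds $\omega(i)^{-1}\sum_db_d\hat\omega(i+d)$ by
\begin{align*}
\Big(1+\frac LR\Big)^\theta\Big\{(1+R^{-1/2})^\theta\sum_{d\geq0}b_d+2^\theta\sum_{d>\sqrt R}b_d+2^{\theta+1}B\sqrt L\sum_{j\geq0}(R+j)^{-\theta}\Big\}.
\end{align*}
The bound does not involve $i$ or $t$, and it tends to $\sum_db_d>0$ as $R\to\infty$.
\end{proof}

\subsection{Contraction under random restarts}

\begin{lem}
\label{Lem_Restart}
Suppose that $\rho(L)\leq1/2$, and let $C=2LR^\theta$ with $R$ from Lemma \ref{Lem_Weight}.
For prompts $h,h'$ of equal length, their continuations $X,Y$ can be coupled so that
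\begin{align*}
\Pr(X_t\neq Y_t)\leq C\sum_{i\leq0}(1+t-i)^{-\theta}\one_{\{h_i\neq h_i'\}}\quad\text{for all }t\geq1.
\end{align*}
\end{lem}

\begin{proof}
\noindent{\bf\underline{Step 1}} Construction of the coupling.

Start with $\tau_0=0$.
At stage $k$, both sequences have been fixed up to position $\tau_k$.
Draw a \emph{proposal} for positions $\tau_k+1,\dots,\tau_k+L$ from a $W$-optimal coupling of
\begin{align*}
Q_L^{hX_{\leq\tau_k}}\quad\text{and}\quad Q_L^{h'Y_{\leq\tau_k}}.
\end{align*}
Next draw $U_k$ uniformly from $\{\lfloor L/2\rfloor+1,\dots,L\}$, independently of everything drawn so far.
Keep the first $U_k$ pairs, discard the rest, and set $\tau_{k+1}=\tau_k+U_k$.
Given the sequence $(U_k)$, each of $X$ and $Y$ is generated block by block from its own conditional laws.
The marginals are therefore correct.

\medskip
\noindent{\bf\underline{Step 2}} No position is likely to be a restart time.

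Let $\T=\{\tau_0,\tau_1,\dots\}$, and let $\mathcal F_k$ contain everything drawn up to and including proposal $k$, but not $U_k$.
Fix $n>\tau_k$.
To reach $n$, the sequence $(\tau_j)_{j\geq k}$ must jump from the interval $[n-L,\,n-\lfloor L/2\rfloor-1]$.
It visits this interval at most once, because every jump exceeds the diameter of the interval.
From there it jumps to $n$ with probability $1/\lceil L/2\rceil$.
Thus
\begin{align}
\label{EQ_Renewal}
\Pr(n\in\T\mid\mathcal F_k)\leq2/L\quad\text{on }\{\tau_k<n\}.
\end{align}

Let $\xi_i$ indicate that the final sequences differ at $i$, prompt positions included.
For $i\geq1$, let $\xi_{k,i}$ indicate that proposal $k$ covers $i$ and disagrees there, and put $u_i=\sum_kE[\xi_{k,i}]$.
Then $\xi_i\leq\sum_k\xi_{k,i}$.
Also $u_i\leq2$, since at most two proposals cover a position.
The variable $\xi_{k,i}$ is $\mathcal F_k$-measurable and vanishes unless $\tau_k<i$.
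Hence (\ref{EQ_Renewal}) gives
\begin{align}
\label{EQ_Decouple}
E[\xi_i\one_{\{n\in\T\}}]\leq\frac2Lu_i,\qquad1\leq i\leq n.
\end{align}

\medskip
\noindent{\bf\underline{Step 3}} The weighted number of disagreements contracts.

Fix $t\geq1$ and put $S=\sum_{i\geq1}\omega(i)u_i$, which is finite.
By the definition of $\sigma(L)$ and Lemma \ref{Lem_KL}, the conditional expected number of disagreements in proposal $k$ is at most $\sigma(L)\sum_{i\leq\tau_k}b_{\tau_k-i}\xi_i$.
Each of them has weight at most $\hat\omega(\tau_k)$.
Summing over $k$, and then using (\ref{EQ_Decouple}) and Lemma \ref{Lem_Weight}, we get
\begin{align*}
S&\leq\sigma(L)\sum_{n\geq0}\hat\omega(n)\sum_{i\leq n}b_{n-i}E[\xi_i\one_{\{n\in\T\}}]\\
&\leq\sigma(L)\sum_{n\geq0}\hat\omega(n)\Big\{\frac2L\sum_{i=1}^nb_{n-i}u_i+\sum_{i\leq0}b_{n-i}\xi_i\Big\}\\
&\leq\frac32\rho(L)\Big\{S+\frac L2\sum_{i\leq0}\omega(i)\xi_i\Big\}.
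\end{align*}
As $\rho(L)\leq1/2$, it follows that $S\leq\frac{3L}{2}\sum_{i\leq0}\omega(i)\xi_i$.
Finally, $\Pr(X_t\neq Y_t)\leq u_t\leq R^\theta S$, and $\omega(i)\leq(1+t-i)^{-\theta}$ for $i\leq0$.
The coupling does not depend on $t$, so the bound holds for all $t$ at once.
\end{proof}

\subsection{Smallness of the history space for $\alpha>1/2$}

The next lemma takes the place of the small-set condition in \cite{HMS, Suzuki}.
Its doubling argument resembles the one used for partial sums in \cite{PU}.

\begin{lem}
\label{Lem_Small}
If $\alpha>1/2$, then $\sigma(2^k)/2^k\to0$ at a rate that depends only on $\alpha$ and $B$.
\end{lem}

\begin{proof}
Put $r_m=B\sum_{d\geq m}(d+1)^{-1/2-\alpha}$, so that $r_0<\infty$ and $r_m\to0$.
By Lemma \ref{Lem_KL} and (\ref{EQ_b}), if two histories of equal length agree in their last $m$ tokens, then their continuations of any length satisfy $\sqrt{\KL}\leq r_m$.

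Let $I(L)$ be the supremum of $W(Q_L^x,Q_L^y)$ over histories of equal length.
Couple successive blocks of $m$ tokens maximally until one pair of blocks agrees.
By the Bretagnolle--Huber inequality, each attempt succeeds with conditional probability at least $e^{-r_0^2}/2$.
After the first success, couple all remaining tokens up to position $L$ maximally as one block.
By Pinsker's inequality, this last coupling fails with probability at most $r_m$.
Hence
\begin{align*}
I(L)\leq2me^{r_0^2}+Lr_m.
\end{align*}
Taking $m=\lceil\sqrt L\rceil$ shows that $I(L)/L\to0$.
Lemma \ref{Lem_Split} gives
\begin{align*}
\frac{\sigma(2L)}{2L}\leq\frac1{\sqrt2}\Big(\frac{\sigma(L)}L+\frac{I(L)}L\Big).
\end{align*}
Since $\sigma(1)\leq1$, iterating this inequality proves the lemma.
\end{proof}

\section{Auxiliary Results on Transformers}

\subsection{Influence of one token}

\begin{lem}
\label{Lem_Transformer}
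An $\alpha$-transformer satisfies Assumption \ref{Assum} with $B=O_{\alpha,K,D}(1)$.
\end{lem}

\begin{proof}
By telescoping, it suffices to treat strings that differ at one position $m$.
Let $\Delta_i^l$ be the norm of the difference of their states $z_i^l$.
It vanishes for $i<m$, and $\Delta_i^0\leq2K\one_{\{i=m\}}$.
Every attention denominator is at least $e^{-K}$, and every numerator has norm at most $Ke^K$.
The Lipschitz assumptions therefore give
\begin{align*}
\Delta_i^l\leq O_K\Big(\Delta_i^{l-1}+\sum_{j=m}^i(1+i-j)^{-\theta}\Delta_j^{l-1}\Big).
\end{align*}
One of $1+i-j$ and $1+j-m$ is at least $(1+i-m)/2$, so
\begin{align*}
\sum_{j=m}^i(1+i-j)^{-\theta}(1+j-m)^{-\theta}\leq2^{\theta+1}\zeta(\theta)(1+i-m)^{-\theta}.
\end{align*}
Induction on $l$ yields $\Delta_n^D\leq O_{\alpha,K,D}((1+n-m)^{-\theta})$.
The log probabilities differ by at most $2K\Delta_n^D$.
\end{proof}

\subsection{A recursive amplifier}

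Fix $0<\alpha<1/2$ and $\gamma\in[\alpha,1/2]$.
For $k\geq0$, set
\begin{gather*}
n_k=2^{(k+10)^2},\qquad N_k=\min\big\{n_k,\lceil16^kn_k^{1/2+\gamma}\rceil\big\},\\
\ell_k=\prod_{j<k}n_j,\qquad M_k=\prod_{j<k}N_j,\qquad T_k=\prod_{j<k}(n_j+N_j),\qquad\lambda_k=\frac{40^k}{\sqrt{\ell_k}}.
\end{gather*}
Since $(k+10)^2/2\geq13(k+1)$, we have $\sqrt{n_k}\geq8000^{k+1}$.
In particular, $\lambda_k$ decreases from $\lambda_0=1$.
Moreover,
\begin{align}
\label{EQ_Scales}
\log_2\ell_k=k^3/3+O(k^2),\qquad\ell_k\leq T_k\leq2^k\ell_k,\qquad M_k=\ell_k^{1/2+\gamma}2^{O(k^2)}.
\end{align}

For $u\in\R$, we define a law $\Gamma_k(u)$ on $\{-1,1\}^{T_k}$ with $\ell_k$ \emph{input} positions and $M_k$ \emph{output} positions.
The law $\Gamma_0(u)$ gives the token $x$ probability $e^{ux}/(2\cosh u)$.
Its only position is both an input and an output.
The law $\Gamma_{k+1}(u)$ is generated in two phases.
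\begin{enumerate}
\item Draw $n_k$ independent blocks from $\Gamma_k(u)$, called \emph{listeners}.
Let $Z_i$ be the average of the output tokens of listener $i$, and put $\Xi=\sum_iZ_i$.
\item Given the listeners, draw $N_k$ independent blocks from $\Gamma_k(\lambda_k\clip(\Xi))$, called \emph{speakers}.
Here $\clip$ is the projection onto $[-1,1]$.
\end{enumerate}
The inputs of the new block are those of its listeners, and its outputs are those of its speakers.

Three properties follow by induction on $k$.
Negating all tokens turns $\Gamma_k(u)$ into $\Gamma_k(-u)$.
The law $\Gamma_k(u)$ is stochastically increasing in $u$.
The input tokens are independent with law $\Gamma_0(u)$, and their sum $S$ satisfies
\begin{align}
\label{EQ_ExpFamily}
\frac{d\Gamma_k(u)}{d\Gamma_k(0)}=\frac{e^{uS}}{(\cosh u)^{\ell_k}}.
\end{align}
Because $(\log\cosh)''\leq1$, the last property implies
\begin{align}
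\label{EQ_GadgetKL}
\KL(\Gamma_k(u)\|\Gamma_k(u'))\leq\ell_k(u-u')^2/2.
\end{align}

Let $Z$ be the average of the output tokens, and let $F_k(y)$ be its mean under $\Gamma_k(y/\sqrt{\ell_k})$.
The function $F_k$ is odd and nondecreasing.

\begin{lem}
\label{Lem_Gain}
For every $k\geq0$,
\begin{align*}
F_k'(0)\geq20^{-k},\qquad F_k(40^k)\geq\frac34-\frac1{50}\sum_{j<k}2^{-j}>\frac12.
\end{align*}
\end{lem}

\begin{proof}
Differentiating under (\ref{EQ_ExpFamily}), we find
\begin{align*}
F_k'=\frac{\mathrm{Cov}(Z,S)}{\sqrt{\ell_k}},\qquad F_k''=\frac{E[(Z-EZ)(S-ES)^2]}{\ell_k}.
\end{align*}
As $\Var S\leq\ell_k$ and $|Z|\leq1$, these formulas give
\begin{align}
\label{EQ_Derivatives}
(F_k')^2\leq\Var Z,\qquad|F_k''|\leq2.
\end{align}
The lemma holds for $k=0$, since $F_0=\tanh$.
Assume it for $k$, and write $a=20^{-k}$ and $n=n_k$, so that $\sqrt n\geq8000a^{-3}$.

\medskip
\noindent{\bf\underline{Step 1}} The mean and variance of the vote.

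By (\ref{EQ_Derivatives}), $F_k'\geq a/2$ on $[0,a/4]$.
Let $0\leq y\leq a\sqrt n/4$.
Under $\Gamma_{k+1}(y/\sqrt{\ell_{k+1}})$, each $Z_i$ has mean $F_k(y/\sqrt n)$.
The mean $\mu$ and variance $v$ of $\Xi$ therefore satisfy
\begin{align}
\label{EQ_Vote}
\mu\geq\sqrt n\,ay/2,\qquad na^2/4\leq v\leq n.
\end{align}
Furthermore, $F_{k+1}(y)=E[\varphi(\Xi)]$, where $\varphi(z)=F_k(40^k\clip(z))$.
The function $\varphi$ is odd, nondecreasing and bounded by $1$ in absolute value.
It equals $F_k(40^k)>1/2$ on $[1,\infty)$.

\medskip
\noindent{\bf\underline{Step 2}} Large signals.

Take $y=40^{k+1}$, which is at most $a\sqrt n/4$.
Then $\mu-1\geq19\cdot2^k\sqrt n$, and Hoeffding's inequality gives
\begin{align*}
\Pr(\Xi<1)\leq\exp(-180\cdot4^k)\leq2^{-k}/100.
\end{align*}
Hence $F_{k+1}(40^{k+1})\geq F_k(40^k)-2^{-k}/50$.

\medskip
\noindent{\bf\underline{Step 3}} Small signals.

Take $y=a/20$, and let $\Xi'$ be normal with mean $\mu$ and variance $v$.
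By the Berry--Esseen theorem, the distribution functions of $\Xi$ and $\Xi'$ differ by at most
\begin{align*}
\frac{nE|Z_1-EZ_1|^3}{v^{3/2}}\leq\frac2{\sqrt v}\leq\frac4{a\sqrt n}.
\end{align*}
The total variation of $\varphi$ is at most $2$, so $|E\varphi(\Xi)-E\varphi(\Xi')|\leq8/(a\sqrt n)$.
For $z\geq0$, the density of $\Xi'$ is at least as large at $z$ as at $-z$.
With $G$ standard normal, we deduce that
\begin{align*}
E\varphi(\Xi')\geq\frac12\{\Pr(\Xi'\geq1)-\Pr(\Xi'\leq-1)\}
=\frac12\Pr\Big(\Big|G-\frac1{\sqrt v}\Big|\leq\frac\mu{\sqrt v}\Big)\geq0.12\,ay.
\end{align*}
For the last inequality, (\ref{EQ_Vote}) gives $\mu/\sqrt v\geq ay/2$.
The interval of radius $ay/2$ around $1/\sqrt v$ lies in $[-1,1]$, where the normal density exceeds $0.24$.
Taylor's formula and (\ref{EQ_Derivatives}) now yield
\begin{align*}
F_{k+1}'(0)\geq\frac{F_{k+1}(y)}y-y\geq0.12a-\frac{160}{a^2\sqrt n}-0.05a\geq\frac a{20}.
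\end{align*}
This closes the induction.
\end{proof}

\subsection{Transportation constants of the amplifier}

Let $s_k$ be the supremum of $\sigma(\mu)$, where $\mu$ is the law of the remaining tokens under $\Gamma_k(u)$ given a proper prefix.
The supremum is over all $u$ and all such prefixes, including the empty one.
Also put
\begin{align*}
J_k=\sup_{|u|,|u'|\leq\lambda_k}W(\Gamma_k(u),\Gamma_k(u')).
\end{align*}

\begin{lem}
\label{Lem_Upper}
We have $\max\{s_k,J_k\}\leq O_\gamma(3^kM_k)$.
\end{lem}

\begin{proof}
Clearly $s_0,J_0\leq1$.
Condition $\Gamma_{k+1}(u)$ on a prefix.
If some listener is unfinished, apply Lemma \ref{Lem_Split} with the remaining listener tokens as the first group and the speakers as the second.
Independence allows the constants $\sqrt{n_k}s_k$ and $\sqrt{N_k}s_k$, and we may take $I=N_kJ_k$.
If all listeners are finished, what remains is a product of at most $N_k$ blocks.
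In both cases,
\begin{align*}
s_{k+1}\leq\sqrt{2n_k}\,s_k+\sqrt2N_kJ_k.
\end{align*}

Now let $|u|,|u'|\leq\lambda_{k+1}$.
By (\ref{EQ_GadgetKL}), corresponding listeners can be coupled at cost at most $s_k\sqrt{2\ell_k}\,\lambda_{k+1}$ each.
Given the listeners, corresponding speakers can be coupled at cost at most $J_k$ each.
Thus
\begin{align*}
J_{k+1}\leq40^{k+1}\sqrt{2n_k}\,s_k+N_kJ_k.
\end{align*}
Since $N_k\geq n_k^{1/2+\gamma}$ and $\gamma>0$, we have $40^{k+1}\sqrt{2n_k}\leq N_k$ for all large $k$.
For those $k$, $\max\{s_{k+1},J_{k+1}\}\leq3N_k\max\{s_k,J_k\}$.
\end{proof}

\section{Proofs of Results in Sections \ref{SEC_Main} and \ref{SEC_Strategy}}
\label{SEC_Proofs}

\subsection{Proof of Theorem \ref{Thm_Contraction}}

Let $C\geq1$ be the constant of Lemma \ref{Lem_Restart}.
Let $P^{(s)}$ be the law obtained by drawing the first $s$ tokens from $P$ and continuing with the model, under the prompt $h$.
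Then $P^{(T)}=P$ and $P^{(0)}=Q_T^h$.

To couple $P^{(s)}$ with $P^{(s-1)}$, use the same first $s-1$ tokens and couple token $s$ maximally.
A disagreement occurs there with probability $e_s$.
If none occurs, continue identically.
Otherwise the two histories differ only in their last token, and we continue with Lemma \ref{Lem_Restart}.
The probability of disagreement at $t$ is then zero for $t<s$, and at most $Ce_s(1+t-s)^{-\theta}$ for $t\geq s$.

Lemma \ref{Lem_Restart} also couples $Q_T^h$ with $Q_T^{h'}$.
Gluing these $T+1$ couplings and taking a union bound at each position gives (\ref{EQ_Recover}).
\qed

\subsection{Proof of Proposition \ref{Prop_Rho}}

Let $\alpha<1/2$.
We use the first bound in (\ref{EQ_b}) for $d<L$ and the second for $d\geq L$, which gives
\begin{align*}
\sum_{d\geq0}b_d\leq\frac{BL^{1/2-\alpha}}{1/2-\alpha}+\frac{BL^{1/2-\alpha}}\alpha=\frac{BL^{1/2-\alpha}}{\alpha(1-2\alpha)}.
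\end{align*}
Substituting this and $\sigma(L)=\sqrt L\chi(L)$ into (\ref{EQ_Rho}) proves the first claim.
For $\alpha>1/2$, (\ref{EQ_b}) gives $\rho(L)\leq2B\zeta(1/2+\alpha)\sigma(L)/L$, and Lemma \ref{Lem_Small} applies.
\qed

\subsection{Proof of Proposition \ref{Prop_Example}}

\noindent{\bf\underline{Step 1}} The model.

The first listener of $\Gamma_{k+1}(0)$ has law $\Gamma_k(0)$.
The laws $\Gamma_k(0)$ are therefore consistent and define an infinite sequence.
Let $q$ be its next-token law.
Call $(iT_k,(i+1)T_k]$, for $i\geq0$, a block of level $k$.
Given all earlier tokens, such a block has law $\Gamma_k(u)$ for some $|u|\leq\lambda_k$.
This follows by descending from an initial block that contains it: a listener inherits the parameter of its parent, and a speaker of level $k$ has parameter in $[-\lambda_k,\lambda_k]$.

In particular, token $t$ has conditional law $\Gamma_0(u_t)$.
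If $t$ belongs to no speaker, then $u_t=0$, and we set $\lambda(t)=0$ and $O(t)=\emptyset$.
Otherwise, let $k$ be the lowest level at which the block containing $t$ is a speaker.
Set $\lambda(t)=\lambda_k$, and let $O(t)$ be the set of output positions of the listeners with the same parent.
These $n_kM_k$ positions precede $t$ by less than $T_{k+1}$, and
\begin{align}
\label{EQ_Field}
u_t=\lambda_k\clip\Big(\frac1{M_k}\sum_{j\in O(t)}x_j\Big).
\end{align}

\medskip
\noindent{\bf\underline{Step 2}} Realization as an $\alpha$-transformer.

By (\ref{EQ_Scales}), $B_0=\sup_kn_k\lambda_k$ is finite.
Embed position $t-1$ as $(x_{t-1},\lambda(t))$.
Use zero attention scores, value $x_j$ at position $j\geq1$, and zero states and value at the start token.
From position $t-1$, put weight $\lambda_k/(B_0M_k)$ on each $j\in O(t)$ and the remaining weight on the start token.
If $o$ is the output of this head, then
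\begin{align*}
u_t=(B_0o+\lambda(t))_+-(B_0o-\lambda(t))_+-\lambda(t)
\end{align*}
by (\ref{EQ_Field}).
This is a fixed ReLU network of $o$ and the embedding.
The logits $\pm u_t$ give the required next-token law.

It remains to check the decay of the weights, for which it suffices that $\lambda_kT_{k+1}^\theta/M_k$ be bounded.
From $T_{k+1}\leq2^{k+1}n_k\ell_k$, we obtain
\begin{align*}
\lambda_kT_{k+1}^\theta\leq\ell_k^{1/2+\alpha}\,2^{\theta k^2+O(k)}.
\end{align*}
If $\gamma<1/2$, then $N_j\geq16^jn_j^{1/2+\gamma}$ for all large $j$, so $M_k\geq\ell_k^{1/2+\gamma}2^{2k^2-O_\gamma(k)}$.
This is enough because $\gamma\geq\alpha$ and $\theta<2$.
If $\gamma=1/2$, then $M_k=\ell_k$, which is enough by (\ref{EQ_Scales}) and $\alpha<1/2$.

\medskip
\noindent{\bf\underline{Step 3}} The exponent.

For the lower bound, take the empty prompt and the source $\Gamma_k(\lambda_k)$.
By (\ref{EQ_GadgetKL}), its relative entropy with respect to the model is at most $40^{2k}/2$.
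Half the sum of the output tokens is a $1$-Lipschitz function.
Its mean is zero under the model and at least $M_k/4$ under the source, by Lemma \ref{Lem_Gain}.
Thus $\sigma(T_k)\geq40^{-k}M_k/4$.

For the upper bound, take any prompt.
The next $T_k$ tokens form an initial segment of the rest of one block of level $k$ followed by a second such block.
The conditional law of the second block is always $\Gamma_k(u)$ with $|u|\leq\lambda_k$.
Lemmas \ref{Lem_Split} and \ref{Lem_Upper} give
\begin{align*}
\sigma(T_k)\leq\sqrt2(s_k+J_k)\leq O_\gamma(3^kM_k).
\end{align*}
By (\ref{EQ_Scales}), the two bounds show that $\sigma(T_k)=T_k^{1/2+\gamma+o(1)}$.
Since $\sigma$ is nondecreasing and $\log T_{k+1}/\log T_k\to1$, the same estimate holds for all $T$.
\qed

\subsection{Proof of Corollary \ref{Cor_Entropy}}

Let $f(x)=-\log q(x_t\mid hx_{<t})$.
The logits are bounded by $K$, so Lemma \ref{Lem_Transformer} gives
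\begin{align*}
|f(x)-f(y)|\leq2K\one_{\{x_t\neq y_t\}}+B\sum_{i=1}^{t-1}(t-i)^{-\theta}\one_{\{x_i\neq y_i\}}.
\end{align*}
In the coupling (\ref{EQ_Recover}) with $h'=h$, each position $i\leq t$ disagrees with probability at most $C\zeta(\theta)\max_{1\leq s\leq t}\sqrt{\varepsilon_s}$.
Taking expectations proves the bound.
The last assertion follows from Theorem \ref{Thm_Main}(i).
\qed

\end{document}
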